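\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\hmin}[1]{H_{\min}^{#1}}
\newcommand{\hmax}[1]{H_{\max}^{#1}}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{Decoupling at nearly optimal rate\\ with a seed of constant length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many two-terminal protocols of quantum information theory reduce to a single primitive, whose fully quantum form is decoupling. We show that, for any fixed error and any fixed gap to the optimal rate, decoupling needs only a constant number of random bits. For each $\gamma>0$ there is a constant $c_\gamma$ such that, whenever $n\geq c_\gamma\log(1/\eps)$, an explicit list of at most $(1/\eps)^{c_\gamma}$ efficient unitaries on $n$ qubits works for all states: a random member decouples $\frac12(n+H_{\min}(A|R))-\gamma n$ qubits from the quantum reference $R$ with error $\eps$. The seed length is optimal up to a factor depending on $\gamma$. In contrast, classical privacy amplification and decoupling by Clifford unitaries require lists of size $\Omega(n)$ when the entropy falls short of its maximum by $\Omega(n)$. The same unitaries are encoders for state transfer and entanglement-assisted channel coding. They also give explicit uncertainty relations, and lock $(1-\gamma)n$ bits in $n$ qubits, with a number of bases independent of $n$.
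\end{abstract}

\begin{IEEEkeywords}
quantum information, decoupling, privacy amplification, quantum expanders, uncertainty relations, smooth entropies
\end{IEEEkeywords}

\IEEEPARstart{R}{enes} and Renner showed that optimal channel codes can be assembled from privacy amplification and information reconciliation, each used as a black box~\cite{RR}. They also observed that quantum theory merges these two building blocks into one, since the tasks are dual~\cite{Renes}. The fully quantum form of this single primitive is \emph{decoupling}: a unitary is applied to a system so that part of it becomes maximally mixed and independent of a reference. This generates the ``mother'' protocol and its descendants~\cite{ADHW,DBWR}.

A primitive intended for structureless resources must work on every input of sufficient entropy, and so it must be chosen at random from some family. The size of that family, or equivalently the length of the random seed, is a basic parameter. For privacy amplification, a source of $n$ bits and min-entropy $k$ requires a seed of at least $\log(n-k)-O(1)$ bits~\cite{NZ,RTS}, and polylogarithmic seeds suffice even against quantum side information~\cite{DPVR,BT,CW}. The lower bound carries over to decoupling schemes made from linear hashing in conjugate bases, the kind to which the duality applies. One might therefore expect it to hold for decoupling in general.

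In this paper we show that it does not. If the error is fixed and we give up an arbitrarily small fixed fraction of the $n$ qubits, then a seed of \emph{constant} length suffices. One explicit list of unitaries, whose size does not grow with $n$, serves for all states, all entropies, and references of all finite dimensions. In this respect the quantum primitive is strictly cheaper than classical privacy amplification. The loss is a fraction of $n$, so the result concerns rates. It says nothing about sources from which only $o(n)$ qubits can be decoupled.

The standard decoupling theorems use exact or approximate unitary two-designs~\cite{DBWR,SDTR}, as does their recent sharpening~\cite{RT}, and these consume $\Omega(n)$ random bits. The question of short seeds was raised in~\cite{BFW,BFSS}. The closest earlier result is that of Berta, Fawzi, Scholz and Szehr~\cite{BFSS}. They proved nonconstructively that a seed of length $O(\log\frac1\eps)$ suffices when there is no reference, and that the spectral method used to handle a reference forces long seeds. Likewise without a reference, Fawzi, Hayden and Sen~\cite{FHS} showed that a constant number of Haar-random bases satisfy a strong uncertainty relation. Their explicit construction, based on that of Indyk~\cite{Indyk}, uses a number of bases polynomial in $n$.

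Our construction makes the source produce its own seed. A quantum expander of constant degree can detect that a system of any size is far from maximally entangled, as in the entanglement test of Aharonov \emph{et al.}~\cite{AHLNSV}. Combined with the pretty good measurement argument of K\"onig and Terhal~\cite{KT}, this lets us decouple a few qubits using a few seed bits, however large $n$ is. This step has no classical counterpart. We then select subsystems which inherit their share of the entropy, in the spirit of min-entropy and entanglement sampling~\cite{KR,DFW}, again with a seed independent of $n$. The remaining steps adapt the block-source method of Nisan and Zuckerman~\cite{NZ} and Srinivasan and Zuckerman~\cite{SZ}, which was used with quantum side information in~\cite{BT}. Reusing one seed on several subsystems yields more randomness than was invested, and this randomness then controls the unitary applied to a further subsystem.

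Section~\ref{sec:results} states the results. Section~\ref{sec:achieve} gives the construction and Section~\ref{sec:converse} the lower bounds. Section~\ref{sec:asympt} treats memoryless resources, and Section~\ref{sec:concl} lists the questions left open.

\section{Definitions and Results}
\label{sec:results}

All systems are finite-dimensional, $\log$ is to base two, and $\pi$ denotes a maximally mixed state. For a possibly subnormalized state $\rho^{AR}$, the inequality $\hmin{}(A|R)_\rho\geq k$ means that $\rho^{AR}\leq2^{-k}\id^A\otimes\sigma^R$ for some normalized $\sigma^R$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Smooth entropies are defined with the purified distance, as in~\cite{RR,TCR10}.

Let $A$ consist of $n$ qubits and let $K$ be its first $m$ qubits. For unitaries $U_s$ on $A$, indexed by a uniformly random seed $s$, let $\rho_s^{KR}$ be the marginal of $U_s\rho^{AR}U_s^\dagger$, and put
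\begin{align}
\Delta(\rho)=\E_s\big\|\rho_s^{KR}-\pi^K\otimes\rho^R\big\|_1 .
\end{align}
The average is outside the norm, so the seed may be made public. A family is \emph{efficient} if a circuit for $\sum_s\ketbra s\otimes U_s$ can be constructed in time polynomial in $n$ and the seed length. The circuit may use work qubits which it returns to $|0\rangle$.

\begin{theorem}[Decoupling with Constant Seed Length]
\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. For $0<\eps\leq\frac12$ and $n\geq c_\gamma\log\frac1\eps$, there is an efficient family of unitaries $U_s$ on $n$ qubits, $s\in\{0,1\}^d$, with
\begin{align}
d\leq c_\gamma\log\tfrac1\eps,
\end{align}
such that $\frac12\Delta(\rho)\leq\eps+2\eta$ for all $k\leq n$ and $\eta\geq0$, all states $\rho^{AR}$ with $\hmin{\eta}(A|R)_\rho\geq k$, and all
\begin{align}
\label{eq:length}
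m\leq\tfrac12(n+k)-\gamma n .
\end{align}
\end{theorem}

The next theorem shows that the output length is optimal up to the term $\gamma n$ and the smoothing, that the seed length has the optimal order, and that Clifford unitaries cannot achieve it.

\begin{theorem}[Converse Bounds]
\label{thm:converse}
Consider a family of $D$ unitaries, $m\geq1$, and $0<\eps<\frac12$.
\begin{enumerate}
\item If $\frac12\Delta(\rho)\leq\eps$, then $2m\leq n+\hmin{\sqrt{2\eps}}(A|R)_\rho$.
\item Let $J\geq1$ be an integer. If $\frac12\Delta(\rho)\leq\eps$ for all states with $\hmin{}(A|R)_\rho\geq n-J$, then $D\geq1/(2\eps)$. If moreover all $U_s$ are Clifford unitaries, then $D\geq J/(2\eps)$.
\end{enumerate}
\end{theorem}

As in~\cite{RR}, other protocols follow without opening the primitive. By duality it reconciles, and run backwards it encodes.

\begin{corollary}[State Transfer and Channel Coding]
\label{cor:coding}
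Take the family of Theorem~\ref{thm:main}. Let $\psi^{ABR}$ be pure with $\hmax{\eta}(A|B)_\psi\leq-k$, where $k\leq n$, and let $m$ satisfy~\eqref{eq:length}. Both tasks below can be performed with average fidelity at least $1-\eps-2\eta$, by a decoder depending on $s$ and $\psi$.
\begin{enumerate}
\item By applying $U_s$ and sending $n-m$ qubits, Alice transfers her share of $\psi$ to Bob and establishes $m$ ebits with him.
\item Suppose $\psi$ results from sending half of $n$ ebits through a channel with output $B$ and environment $R$. Then the encoder $U_s^T$, assisted by $n-m$ ebits, transmits half of $m$ ebits over that channel.
\end{enumerate}
\end{corollary}

The construction also gives an explicit uncertainty relation with a constant number of bases, and hence locking in the sense of~\cite{DHLST,FHS} with a key of constant length.

\begin{corollary}[Uncertainty and Locking]
\label{cor:lock}
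The family of Theorem~\ref{thm:main} can be chosen to have the following further properties for all $m\leq(1-\gamma)n$.
\begin{enumerate}
\item For any state $\rho^A$, let $Y_s$ result from measuring the first $m$ qubits of $U_s\rho U_s^\dagger$ in the standard basis. The variational distance of $Y_s$ from uniform is at most $\eps$ on average over $s$, and $\E_sH(Y_s)\geq(1-\eps)m-1$.
\item Encode a uniform message $x\in\{0,1\}^m$ with a secret uniform key $s$ as $U_s^\dagger(\ketbra x\otimes\pi)U_s$. Given any outcome of any measurement made without the key, the message is within variational distance $\eps$ of uniform.
\end{enumerate}
\end{corollary}

\section{Achievability}
\label{sec:achieve}

We first decouple a few qubits, using a seed longer than the output. We then show how to select subsystems of high entropy, and use them to make the output longer than the seed. Finally we feed outputs back as seeds.

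It is convenient to measure the min-entropy from its least value $-n$. For a system $A$ of $n$ qubits, put
\begin{align}
G(A|R)_\rho=n+\hmin{}(A|R)_\rho .
\end{align}
Thus $G(A|R)_\rho\geq g$ means that $\rho\leq2^{n-g}\id\otimes\sigma$ for some state $\sigma$. Two rules follow directly from this operator inequality.
\begin{itemize}
\item[(R1)] $G$ does not decrease when a randomly chosen unitary is applied to $A$ and a classical record $S$ of the choice is added to $R$.
\item[(R2)] $G$ decreases by at most $2j$ when $j$ qubits are moved from $A$ to $R$, or are discarded.
\end{itemize}
We write $G_\xi(A|R)_\rho\geq g$ if some subnormalized $\tilde\rho$ satisfies $\|\rho-\tilde\rho\|_1\leq\xi$ and $G(A|R)_{\tilde\rho}\geq g$.

An \emph{$(n,g,d,m,\eps)$-decoupler} is a family of unitaries on $n$ qubits, with $d$ seed bits and $m$ output qubits, such that $\Delta(\rho)\leq\eps$ for every $R$ and every subnormalized $\rho$ with $G(A|R)_\rho\geq g$. By the triangle inequality, it satisfies
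\begin{align}
\label{eq:robust}
G_\xi(A|R)_\rho\geq g\quad\Longrightarrow\quad\Delta(\rho)\leq\eps+2\xi .
\end{align}
We may always pad the seed, shorten the output, and reorder the qubits so that the output comes first.

\subsection{Decoupling a Few Qubits With Quantum Expanders}

A family of unitaries $V_j$ is a \emph{$\lambda$-expander} if
\begin{align}
\big\|\E_jV_j^\dagger XV_j-\tr[X]\,\pi\big\|_2\leq\lambda\|X\|_2
\end{align}
for all operators $X$. On any number of qubits there are efficient $\lambda$-expanders indexed by $O(\log\frac1\lambda)$ bits (Lemma~\ref{lem:expanders} in the appendix).

\begin{lemma}[Expanders Are Unpredictable]
\label{lem:unpredictable}
If $\{V_j\}$ is a $\lambda$-expander on $A$ and $\rho^{AR}$ is subnormalized with $G(A|R)_\rho\geq g$, then
\begin{align}
\E_j\big\|\tr_A[V_j\rho^{AR}]\big\|_1^2\leq\lambda+2^{-g}.
\end{align}
\end{lemma}
\begin{IEEEproof}
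Put $\tau=\rho^R$ and $\hat\rho=\tau^{-1/4}\rho\,\tau^{-1/4}$, with inverses taken on the support, and define $\Lambda(X)=\tr_A[X\hat\rho]$. H\"older's inequality and $\tr\tau\leq1$ give
\begin{align*}
\|\tr_A[V_j\rho]\|_1=\|\tau^{1/4}\Lambda(V_j)\tau^{1/4}\|_1\leq\|\Lambda(V_j)\|_2 .
\end{align*}
Since $\hat\rho\geq0$, we have $\Lambda=\Phi\circ\mathsf T$, with $\Phi$ completely positive and $\mathsf T$ the transposition. Hence $\Lambda^*\Lambda=\mathsf T\Phi^*\Phi\mathsf T$ is completely positive, say $\Lambda^*\Lambda(X)=\sum_iM_iXM_i^\dagger$. Applying the expander property to each $M_i$,
\begin{align}
\E_j\|\Lambda(V_j)\|_2^2&=\sum_i\E_j\tr[V_j^\dagger M_iV_jM_i^\dagger]\nonumber\\
&\leq\lambda\sum_i\|M_i\|_2^2+2^{-n}\sum_i|\tr M_i|^2 .
\end{align}
The first sum equals $\|\Lambda(\id)\|_2^2=\tr\tau\leq1$. The second is the trace of $\Lambda^*\Lambda$ as a linear map on operators, which is
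\begin{align*}
\tr\hat\rho^{\,2}&=\tr[\rho\,\tau^{-1/2}\rho\,\tau^{-1/2}]\\
&\leq2^{n-g}\tr[(\id\otimes\sigma)\tau^{-1/2}\rho\,\tau^{-1/2}]\leq2^{n-g}.
\end{align*}
The last step holds because $\tr_A[\tau^{-1/2}\rho\,\tau^{-1/2}]$ is a projector.
\end{IEEEproof}

\begin{lemma}[Short Outputs]
\label{lem:base}
There is an absolute integer constant $C_0$ such that an efficient $(n,C_0t,C_0t,t,2^{-t})$-decoupler exists for all integers $1\leq t<n$.
\end{lemma}
\begin{IEEEproof}
Write $A=KA'$, where $K$ has $t$ qubits. If $G(A|R)\geq11t$, then $G(A'|KR)\geq9t$ by (R2). Take a $2^{-9t}$-expander $\{V_j\}$ on $A'$, indexed by the field $\F_{2^r}$ with $t\leq r=O(t)$. Identify the basis labels $a$ of $K$ with distinct field elements and let $P_a=\ketbra a$. For a seed $(x,y)\in\F_{2^r}^2$, apply
\begin{align}
W=\sum_aP_a\otimes V_{x+ay}.
\end{align}
The resulting state of $KR$ is
\begin{align}
\sum_{a,b}P_a\,\tr_{A'}\big[V_{x+by}^\dagger V_{x+ay}\,\rho\big]\,P_b .
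\end{align}
The terms with $a=b$ form the dephased state $\sum_aP_a\rho^{KR}P_a$. For $a\neq b$ the two indices are independent and uniform, so the products $V_{x+by}^\dagger V_{x+ay}$ again form a $2^{-9t}$-expander. By Lemma~\ref{lem:unpredictable} with reference $KR$, these terms have total expected trace norm at most $2^{2t}\sqrt{2\cdot2^{-9t}}\leq2^{-t-1}$.

Now apply a Hadamard gate to each qubit of $K$ and repeat the step with an independent seed. The same estimate holds, since $G(A|R)$ is unchanged for each value of the first seed. Two dephasings separated by Hadamard gates map $\rho^{KR}$ to $\pi^K\otimes\rho^R$. The total error is therefore at most $2^{-t}$, and the seed has $4r=O(t)$ bits.
\end{IEEEproof}

\subsection{Selecting Subsystems of High Entropy}

A fixed half of $A$ may hold none of the entropy. We use a family of halves, any two of which generate all operators on $A$, and show that a random one holds its share.

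\begin{lemma}[Halving]
\label{lem:halve}
Let $v\geq1$ be an integer and $n=2h$ with $h>11v$. There is an efficient family of unitaries on $A$, with a seed $S$ of $11v$ bits, whose first $h$ output qubits $A'$ satisfy
\begin{align}
G_{2^{-v}}(A'|RS)\geq\tfrac12g-11v
\end{align}
for every subnormalized input with $G(A|R)\geq g$.
\end{lemma}
\begin{IEEEproof}
Put $d=11v$ and $g'=\frac12g-d$. Let $s$ range over $2^d$ elements of $\F=\F_{2^h}$ different from $1$, and define
\begin{align}
Q_s|x,y\rangle=|x+sy,\;sx+y\rangle,\qquad x,y\in\F .
\end{align}
The determinant is $(1+s)^2\neq0$, so $Q_s$ is a Clifford unitary. Label the shift part and the phase part of a Pauli operator by vectors in $\F^2$, using the field trace for the phases. Under $Q_s^\dagger(\cdot)Q_s$, the Pauli operators on $A'$ become exactly those whose two labels lie on the line $\F\cdot(1,s)$. Call this set $\mathcal P_s$. For $s\neq s'$, the sets $\mathcal P_s$ and $\mathcal P_{s'}$ share only the identity.

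Let $\omega^{A'RS}$ be the output state, and let $T$ be any operator with $0\leq T\leq\id$ and $\tr_{A'}T\leq2^{g'-h}\id$. We will bound $\tr[\omega T]$. Let $T_s=Q_s^\dagger\langle s|T|s\rangle Q_s$, regarded as an operator on $AR$. Then $\tr[\omega T]=\tr[\rho\,\E_sT_s]$, $0\leq T_s\leq\id$, and
\begin{align}
\label{eq:smalltest}
\pi^A\otimes\tr_AT_s\leq2^{g'-n}\id .
\end{align}

Fix $s\neq s'$, and let $\mathcal E_s$ be the orthogonal projection which deletes, from the Pauli expansion on $A$, all terms outside $\mathcal P_s$. It fixes the positive operator $T_s(\id\otimes\sigma)T_s$, and it maps $T_{s'}$ to $\pi^A\otimes\tr_AT_{s'}$. Using $\rho\leq2^{n-g}\id\otimes\sigma$ and then~\eqref{eq:smalltest} twice,
\begin{align*}
\tr[\rho\,T_sT_{s'}^2T_s]&\leq2^{n-g}\tr[T_s(\id\otimes\sigma)T_s\,T_{s'}]\\
&=2^{n-g}\tr[T_s(\id\otimes\sigma)T_s\,\mathcal E_s(T_{s'})]\\
&\leq2^{g'-g}\tr[(\id\otimes\sigma)T_s]\\
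&\leq2^{2g'-g}=2^{-2d}.
\end{align*}
The Cauchy--Schwarz inequality gives $|\tr[\rho\,T_sT_{s'}]|\leq2^{-d}$. Two independent seeds coincide with probability $2^{-d}$, so
\begin{align}
\tr[\omega T]^2\leq\tr\big[\rho\,(\E_sT_s)^2\big]\leq2^{1-d}.
\end{align}
Lemma~\ref{lem:smoothing} in the appendix now yields $G_\xi(A'|RS)_\omega\geq g'$ with $\xi=2^{(7-d)/4}\leq2^{-v}$.
\end{IEEEproof}

\begin{lemma}[Sampling]
\label{lem:sample}
Let $0<\theta\leq1$, let $v\geq1$ be an integer, and let $144v/\theta\leq b\leq n$. Put $L=\log(2n/b)$. There are an integer $n'\in[b/3,b]$ and an efficient family of unitaries, with a seed $S$ of at most $11vL$ bits, whose first $n'$ output qubits $A'$ satisfy
\begin{align}
G_{L2^{-v}}(A'|RS)\geq\tfrac12\theta n'
\end{align}
for every subnormalized input with $G(A|R)\geq\theta n$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:halve} repeatedly with independent seeds, setting one qubit aside whenever the current size is odd. The sizes are $n_0=n$ and $n_{i+1}=\lfloor n_i/2\rfloor$. Stop at the first size $n'\leq b$. This takes at most $L$ steps, and $n'\geq(b-1)/2\geq b/3\geq48v/\theta$, so every step is allowed.

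At each step we apply the lemma to the approximating state from the previous step, so the errors add. By (R2), the entropy bounds obey
$g_{i+1}\geq\frac12(g_i-2)-11v\geq\frac12g_i-12v$.
Hence $g_i\geq2^{-i}\theta n-24v$. The final bound is at least $\theta n'-24v\geq\frac12\theta n'$.
\end{IEEEproof}

\subsection{Output Longer Than the Seed}

Let $C$ be a sufficiently large absolute integer constant. For $0<\theta\leq1$ and positive integers $n,\ell,u$, call $(n,\theta,\ell,u)$ \emph{admissible} if
\begin{align}
\label{eq:admissible}
\ell\geq2/\theta\qquad\text{and}\qquad\theta^2n\geq C\ell^3u .
\end{align}
In the next two proofs, Lemma~\ref{lem:sample} is used with
\begin{align*}
v=u+\lceil\log(4L_\ell\,\ell^2)\rceil,\quad\text{where }L_\ell=\log(4\ell^2).
\end{align*}
This choice satisfies, with an absolute implied constant,
\begin{align}
\label{eq:v}
2L_\ell2^{-v}\leq\frac{2^{-u}}{2\ell^2},\qquad\ell\,vL_\ell=O(\ell^2u).
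\end{align}

\begin{lemma}[Stretching]
\label{lem:stretch}
If $(n,\theta,\ell,u)$ is admissible, there is an efficient $(n,\theta n,C\ell^2u,\ell^3u,2^{-u}/\ell)$-decoupler.
\end{lemma}
\begin{IEEEproof}
Put $b=\theta n/(4\ell)$ and $t=\ell^2u$. We remove blocks $A_1,\dots,A_\ell$, each of at most $b$ qubits, from a pool which is initially $A$. By (R1) and (R2), the pool always has $G\geq\theta n-2\ell b=\theta n/2$, conditioned on $R$ and on the earlier blocks and seeds. Select each block by applying Lemma~\ref{lem:sample} to the pool, with $\theta/2$ in place of $\theta$ and an independent seed. This is allowed for large $C$, and $L\leq\log(8\ell/\theta)\leq L_\ell$.

Let $S$ collect these seeds. Later selections do not change the state of earlier blocks, so for each $i$,
\begin{align}
G_{L_\ell2^{-v}}(A_i|A_1\cdots A_{i-1}RS)\geq\frac{\theta b}{12}=\frac{\theta^2n}{48\ell}.
\end{align}
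For large $C$ this is at least $C_0t$, and each block has more than $t$ qubits.

Now apply Lemma~\ref{lem:base} to all blocks with one common new seed $Z$, obtaining outputs $K_1,\dots,K_\ell$. By~\eqref{eq:robust}, $K_i$ is maximally mixed and independent of $A_1\cdots A_{i-1}RSZ$, up to trace norm $2^{-t}+2L_\ell2^{-v}$. The earlier outputs are obtained from these systems by a channel. The same bound therefore holds with $K_1\cdots K_{i-1}$ in place of $A_1\cdots A_{i-1}$.

Replace $K_\ell,\dots,K_1$ by maximally mixed states one at a time. The total error is at most
\begin{align}
\ell\,(2^{-t}+2L_\ell2^{-v})\leq2^{-u}/\ell ,
\end{align}
by~\eqref{eq:v} and $t\geq u+1+2\log\ell$, which holds since $\ell\geq2$. The output has $\ell t=\ell^3u$ qubits. The seed has at most $C_0t+11\ell vL_\ell\leq C\ell^2u$ bits.
\end{IEEEproof}

\subsection{Using the Output as a Seed}

Decoupled qubits can serve as the seed for any system that was counted as part of their reference.

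\begin{lemma}[Composition]
\label{lem:compose}
Let $(n,\theta,\ell,u)$ be admissible. There is an integer $n'\in[\theta n/12,\theta n/4]$ such that the following holds with $n''=n-n'$. An $(n'',\frac12\theta n'',d,d',\eps_1)$-decoupler and an $(n',\frac12\theta n',d',m,\eps_2)$-decoupler combine into an
\begin{align*}
\big(n,\;\theta n,\;d+C\ell^2u,\;m,\;\eps_1+\eps_2+2^{-u}/\ell\big)\text{-decoupler}.
\end{align*}
Its circuit consists of an efficient sampling circuit and one copy of each given circuit.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:sample} with $b=\theta n/4$. Call the selected system $A'$, its complement $A''$, and the resulting state $\omega$. Then
\begin{align}
G_{L_\ell2^{-v}}(A'|RS)_\omega&\geq\tfrac12\theta n',\label{eq:first}\\
G(A''|A'RS)_\omega&\geq\theta n-2n'\geq\tfrac12\theta n'',\label{eq:second}
\end{align}
where the second line follows from (R1) and (R2).

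Apply the first decoupler to $A''$ with a new seed $Z$, and call its output $K''$. By~\eqref{eq:second}, the state of $K''A'RSZ$ is within $\eps_1$ of $\pi^{K''}\otimes\omega^{A'RS}\otimes\pi^Z$.

Next apply the second decoupler to $A'$, controlled on the standard basis of $K''$. On the product state just displayed, this is the same as using an independent uniform seed. By~\eqref{eq:first} and~\eqref{eq:robust}, the output on that state is decoupled from $RSZ$ with error at most $\eps_2+2L_\ell2^{-v}$. The triangle inequality and~\eqref{eq:v} finish the proof.
\end{IEEEproof}

We now chain these lemmas. Each level supplies all the randomness of the next, including that used for sampling, so only the first level needs an external seed.

\begin{lemma}[Long Outputs]
\label{lem:long}
For every $\theta\in(0,1]$ there is a constant $c$ such that, for all positive integers $n,u$ with $N=n/u\geq c$, there is an efficient $(n,\theta n,cu,m,2^{-u})$-decoupler with $m\geq N^{3/4}u$.
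\end{lemma}
\begin{IEEEproof}
Put $\theta_j=2^{-j}\theta$ and
\begin{align*}
\ell_0=\max\{\lceil4/\theta\rceil,64C^2\},\qquad\ell_{j+1}=\lceil\ell_j^{5/4}\rceil .
\end{align*}
Then $\ell_{j+1}\geq2\ell_j$, and
\begin{align}
\label{eq:schedule}
\ell_j\geq4/\theta_j,\qquad2C\ell_{j+1}^2\leq8C\ell_j^{5/2}\leq\ell_j^3 .
\end{align}
Let $J$ be the first index with $\ell_J\geq N^{1/4}$, and lower $\ell_J$ to $\lceil N^{1/4}\rceil$. Since $J=O(\log\log N)$, the inequalities~\eqref{eq:schedule} remain true up to level $J$ for large $N$.

Set $n_0=n$, and let $n_{j+1}$ be the integer $n'$ of Lemma~\ref{lem:compose} for $(n_j,\theta_j,\ell_j,u)$. By induction, for all $j\leq J$ and large $N$,
\begin{align}
\frac{\theta_j^2n_j}{u}\geq N\,\theta_J^2\Big(\frac{\theta_J}{12}\Big)^J=N^{1-o(1)}\geq8C\ell_j^3 .
\end{align}
Thus $(n_j,\theta_j,\ell_j,u)$ is admissible, as is $(n'',\frac12\theta_j,\ell_j,u)$ for every $n''\geq n_j/2$.

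We construct, for $j=J,\dots,0$, a decoupler on $n_j$ qubits with threshold $\theta_jn_j$, seed length $2C\ell_j^2u$, and output length $\ell_J^3u\geq N^{3/4}u$. For $j=J$, use Lemma~\ref{lem:stretch}. For $j<J$, use Lemma~\ref{lem:compose}. Its first decoupler is that of Lemma~\ref{lem:stretch} for $(n_j-n_{j+1},\frac12\theta_j,\ell_j,u)$, and its second is the one already built for $j+1$. By~\eqref{eq:schedule}, the output of the first is long enough to seed the second.

The final seed length is $2C\ell_0^2u$, and the error is at most
$\sum_j2^{1-u}/\ell_j\leq2^{-u}\sum_j\theta_j/2\leq2^{-u}$.
The circuit is a concatenation of $2J+1$ efficient circuits.
\end{IEEEproof}

The systems shrink along this chain, so its output is sublinear. One more composition, with the whole chain serving as the source of the seed, repairs this.

\begin{lemma}[Linear Outputs]
\label{lem:linear}
For every $\theta\in(0,1]$ there are constants $c',\alpha>0$ such that, for all positive integers $n,u$ with $n\geq c'u$, there is an efficient $(n,\theta n,c'u,m,3\cdot2^{-u})$-decoupler with $m\geq\alpha n$.
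\end{lemma}
\begin{IEEEproof}
Let $N=n/u$ be large, and use Lemma~\ref{lem:compose} with $\ell=\lceil2/\theta\rceil$. As the first decoupler take that of Lemma~\ref{lem:long}, with $\theta/2$ in place of $\theta$. It outputs at least $(N/2)^{3/4}u$ qubits. As the second take that of Lemma~\ref{lem:stretch} for $(n',\theta/2,\ell',u)$, where
\begin{align}
\ell'=\Big\lfloor\Big(\frac{\theta^2n'}{4Cu}\Big)^{1/3}\Big\rfloor .
\end{align}
For large $N$ this choice is admissible, and its seed length is at most $CN^{2/3}u\leq(N/2)^{3/4}u$. Its output length is at least $\theta^2n'/(32C)\geq\theta^3n/(384C)$.
\end{IEEEproof}

\subsection{Assembling the Protocols}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $c'$ and $\alpha$ from Lemma~\ref{lem:linear} with $\theta=\gamma$. Put
\begin{align*}
r=\lceil\alpha^{-1}\ln(1/\gamma)\rceil,\qquad u=\lceil\log(3r/\eps)\rceil .
\end{align*}
Choose $c_\gamma$ so large that $rc'u\leq c_\gamma\log\frac1\eps$ and $c'u\leq\gamma c_\gamma\log\frac1\eps$ for all $\eps\leq\frac12$.

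Begin with a pool consisting of $A$. While it has more than $\gamma n$ qubits, apply the decoupler of Lemma~\ref{lem:linear} with an independent seed and remove the output from the pool. This ends after at most $r$ rounds, with at least $(1-\gamma)n$ qubits removed. Order the qubits by their time of removal. This defines an efficient family $U_s$ with at most $rc'u$ seed bits.

Now let $\rho$, $k$ and $m$ be as in the theorem. There is a subnormalized $\tilde\rho$ with $\|\rho-\tilde\rho\|_1\leq2\eta$ and $G(A|R)_{\tilde\rho}\geq n+k$. Run the construction on $\tilde\rho$, and consider any round which starts with fewer than $m$ qubits removed. Conditioned on $R$ and all earlier outputs and seeds, the pool has
\begin{align}
G\geq n+k-2m\geq2\gamma n
\end{align}
by (R1) and (R2). The output of this round is therefore decoupled from all those systems with error at most $3\cdot2^{-u}$. Since $m\leq(1-\gamma)n$, these rounds produce the first $m$ qubits. Adding their errors gives $\Delta(\tilde\rho)\leq\eps$, and hence $\Delta(\rho)\leq\eps+4\eta$.
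\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:coding}]
This is the standard reduction of~\cite{ADHW}. By duality~\cite{TCR10}, $\hmin{\eta}(A|R)_\psi\geq k$. Theorem~\ref{thm:main} and the Fuchs--van de Graaf inequality then give
\begin{align}
\E_sF(\psi_s^{KR},\pi^K\otimes\psi^R)\geq1-\eps-2\eta .
\end{align}
Once Bob has the other $n-m$ qubits, he holds a purification of $\psi_s^{KR}$. The target state purifies $\pi^K\otimes\psi^R$, so Uhlmann's theorem supplies his decoder.

For the second task, applying $U_s^T$ to one half of $n$ ebits has the same effect as applying $U_s$ to the other half. The state after the channel is therefore the one just considered. Here $K$ is the reference of the message, and the other $n-m$ qubits are Bob's halves of the assisting ebits. The same decoder applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lock}]
Later rounds do not act on removed qubits, so we may measure each output as soon as it is removed. Conditioned on all earlier seeds and outcomes, a pool of $p$ qubits is in some normalized state, which has $G\geq p$ with trivial reference. By Lemma~\ref{lem:linear}, the next outcome is within $3\cdot2^{-u}$ of uniform on average over the next seed. Summing over the rounds proves the distance bound. If $Y_s$ has variational distance $\delta_s$ from uniform, couple it to a uniform variable so that they differ with probability $\delta_s$. Fano's inequality gives $H(Y_s)\geq(1-\delta_s)m-1$.

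For the second claim, let $M\neq0$ be a measurement operator. By Bayes' rule, the distribution of $x$ given this outcome is the distribution of $Y_s$ for the state $M/\tr M$, averaged over $s$. The first claim and convexity complete the proof.
\end{IEEEproof}

\section{Converse}
\label{sec:converse}

We now prove Theorem~\ref{thm:converse}. The first part is the usual rate bound, included for completeness. Choose a seed $s$ for which $\rho_s^{KR}$ has trace distance at most $\eps$ from $\pi^K\otimes\rho^R$. Their purified distance is at most $\sqrt{2\eps}$. By Uhlmann's theorem, $\pi^K\otimes\rho^R$ has an extension $\omega^{AR}$ within that purified distance of $U_s\rho U_s^\dagger$. Any extension by $n-m$ qubits obeys
\begin{align}
\omega^{AR}\leq2^{n-m}\,\id\otimes\omega^{KR}=2^{n-2m}\,\id^A\otimes\rho^R .
\end{align}
Undoing $U_s$ shows that $\hmin{\sqrt{2\eps}}(A|R)_\rho\geq2m-n$.

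For the second part, select $j$ of the seeds, where $j=1$ for a general family and $j=\min\{J,D\}$ for a Clifford family. Let $P_s=U_s^\dagger Z_1U_s$, where $Z_1$ is the Pauli $Z$ operator on the first qubit. Let $R$ be a copy of $A$, and consider the involutions $P_s\otimes\bar P_s$ for the selected seeds.

In the Clifford case the $P_s$ are Pauli operators. Their commutation signs occur twice and cancel, so these involutions commute. They all fix the maximally entangled state. In either case, the projector $\Pi$ onto their common $+1$ eigenspace has rank at least $2^{2n-j}$. The state $\rho=\Pi/\tr\Pi$ therefore satisfies $\rho\leq2^{j-n}\id\otimes\pi^R$, so that $\hmin{}(A|R)_\rho\geq n-J$.

For each selected seed, $Z_1\otimes\bar P_s$ has expectation one in $\rho_s^{KR}$ and zero in $\pi^K\otimes\rho^R$. Their trace distance is at least $\frac12$, and consequently $\eps\geq j/(2D)$. For $j=1$ this is the first bound. In the Clifford case $\eps<\frac12$ rules out $j=D$. Hence $j=J$, which gives the second.

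\section{Asymptotic Analysis}
\label{sec:asympt}

Consider $\nu$ copies of a pure state $\psi^{ABR}$, where $A$ has $a$ qubits. For any fixed small $\eta>0$, the asymptotic equipartition property~\cite{TCR09} gives
\begin{align}
\hmin{\eta}(A^\nu|R^\nu)\geq\nu H(A|R)-o(\nu).
\end{align}
Theorem~\ref{thm:main} thus achieves every decoupling rate below
\begin{align}
\label{eq:rate}
\tfrac12\big(a+H(A|R)\big)
\end{align}
with any fixed error, using a list whose size does not depend on $\nu$. The list itself depends only on the number of qubits, the error, and the gap to~\eqref{eq:rate}. By letting $\gamma$, $\eps$ and $\eta$ tend to zero slowly, any seed length that tends to infinity attains~\eqref{eq:rate} with vanishing error.

If $\psi^A$ is maximally mixed, then~\eqref{eq:rate} equals $\frac12I(A{:}B)$. Corollary~\ref{cor:coding} then yields the rates of~\cite{ADHW}. State transfer uses $\frac12I(A{:}R)$ qubits of communication and produces $\frac12I(A{:}B)$ ebits per copy, and entanglement-assisted coding sends $\frac12I(A{:}B)$ qubits per channel use. In contrast, Theorem~\ref{thm:converse} shows that a Clifford list serving all states of min-entropy at least $\nu h$, for fixed $h<a$, must have $\Omega(\nu)$ members.

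\section{Conclusions}
\label{sec:concl}

Up to an arbitrarily small fixed loss in rate, the seed length of decoupling is $\Theta(\log\frac1\eps)$, independent of the size of the system. The construction is modular in the manner advocated in~\cite{RR}. Apart from Lemmas~\ref{lem:unpredictable}--\ref{lem:halve}, it uses only two rules for the min-entropy and the triangle inequality. It also marks a limit of the reduction of quantum protocols to linear hashing: no Clifford construction can use so little randomness.

Several questions remain. We have not optimized $c_\gamma$, and only the encoders in Corollary~\ref{cor:coding} are shown to be efficient. We do not know whether a constant seed permits a loss of $o(n)$ qubits. Nor do we know whether it suffices to decouple a fixed fraction of $n+\hmin{}(A|R)$ when that quantity is unbounded but $o(n)$. Lemma~\ref{lem:base} needs no assumption on the entropy rate, so the obstacle in the latter case lies in selecting subsystems.

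\appendices
\section{Auxiliary Facts}

We use the following result of Ben-Aroya, Schwartz and Ta-Shma~\cite{BST}, obtained from their zig-zag construction with base degree a power of two. There are constants $w,r_0$ and $\lambda_0<1$ such that, on every number of qubits divisible by $w$, there is an efficient $\lambda_0$-expander with $2^{r_0}$ members.

\begin{lemma}[Expanders of All Sizes]
\label{lem:expanders}
For every $n\geq1$ and $0<\lambda\leq\frac12$, there is an efficient $\lambda$-expander on $n$ qubits indexed by $O(\log\frac1\lambda)$ bits.
\end{lemma}
\begin{IEEEproof}
For $n<w$, use all Pauli operators. Otherwise put $n_1=w\lfloor n/w\rfloor\geq n/2$. Products of $O(\log\frac1\lambda)$ independent members of the expander above form a $\frac\lambda2$-expander on $n_1$ qubits. Apply it to the first $n_1$ qubits, and independently to the last $n_1$. As a map on Hilbert--Schmidt space, each averaged operation is within $\frac\lambda2$ in operator norm of complete depolarization of its qubits. The two sets cover all qubits, so the product is within $\lambda$ of complete depolarization.
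\end{IEEEproof}

The last lemma combines semidefinite duality with the smoothing argument of Datta and Renner~\cite{DR}.

\begin{lemma}[From Tests to Smooth Entropy]
\label{lem:smoothing}
Let $A$ have $h$ qubits and let $\omega^{AR}$ be subnormalized. Suppose $\tr[\omega T]\leq\delta\leq1$ whenever $0\leq T\leq\id$ and $\tr_AT\leq2^{g-h}\id$. Then $G_{2\sqrt{2\delta}}(A|R)_\omega\geq g$.
\end{lemma}
\begin{IEEEproof}
The maximization over $T$ is a strictly feasible semidefinite program. By duality, there are $\Sigma^R\geq0$ and $\Gamma^{AR}\geq0$ with
\begin{align*}
\omega\leq X+\Gamma,\quad X=\id\otimes\Sigma,\quad\tr\Gamma+2^{g-h}\tr\Sigma\leq\delta .
\end{align*}
Let $Y=X^{1/2}(X+\Gamma)^{-1/2}$, which is a contraction. Then $\tilde\omega=Y\omega Y^\dagger$ is subnormalized and $\tilde\omega\leq X$. Since $\tr\Sigma\leq2^{h-g}$, we have $G(A|R)_{\tilde\omega}\geq g$. Furthermore,
\begin{align*}
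\|(\id-Y)\omega^{1/2}\|_2^2&\leq\tr[\omega(2\id-Y-Y^\dagger)]\\
&\leq\tr[(X+\Gamma)(2\id-Y-Y^\dagger)]\\
&=2\tr[X+\Gamma-X^{1/2}(X+\Gamma)^{1/2}]\\
&\leq2\tr\Gamma ,
\end{align*}
where the last step uses operator monotonicity of the square root. Finally,
$\|\omega-\tilde\omega\|_1\leq2\|(\id-Y)\omega^{1/2}\|_2\leq2\sqrt{2\delta}$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{RR} J.~M. Renes and R.~Renner, ``Noisy channel coding via privacy amplification and information reconciliation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011, arXiv:1012.4814.
\bibitem{Renes} J.~M. Renes, ``Duality of privacy amplification against quantum adversaries and data compression with quantum side information,'' \emph{Proc. R. Soc. A}, vol.~467, 2011.
\bibitem{ADHW} A.~Abeyesinghe, I.~Devetak, P.~Hayden, and A.~Winter, ``The mother of all protocols: Restructuring quantum information's family tree,'' \emph{Proc. R. Soc. A}, vol.~465, 2009.
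\bibitem{DBWR} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner, ``One-shot decoupling,'' \emph{Commun. Math. Phys.}, vol.~328, 2014.
\bibitem{NZ} N.~Nisan and D.~Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, vol.~52, 1996.
\bibitem{RTS} J.~Radhakrishnan and A.~Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' \emph{SIAM J. Discrete Math.}, vol.~13, 2000.
\bibitem{DPVR} A.~De, C.~Portmann, T.~Vidick, and R.~Renner, ``Trevisan's extractor in the presence of quantum side information,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{BT} A.~Ben-Aroya and A.~Ta-Shma, ``Better short-seed quantum-proof extractors,'' \emph{Theor. Comput. Sci.}, vol.~419, 2012, arXiv:1004.3737.
\bibitem{CW} K.~Cheng and R.~Wu, ``Matrix samplers and quantum-proof extractors: Their correspondence and almost-optimal constructions,'' arXiv:2610.37122, 2026.
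\bibitem{SDTR} O.~Szehr, F.~Dupuis, M.~Tomamichel, and R.~Renner, ``Decoupling with unitary approximate two-designs,'' \emph{New J. Phys.}, vol.~15, 2013.
\bibitem{RT} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.
\bibitem{BFW} M.~Berta, O.~Fawzi, and S.~Wehner, ``Quantum to classical randomness extractors,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{BFSS} M.~Berta, O.~Fawzi, V.~B. Scholz, and O.~Szehr, ``Variations on classical and quantum extractors,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{FHS} O.~Fawzi, P.~Hayden, and P.~Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' \emph{J. ACM}, vol.~60, 2013.
\bibitem{Indyk} P.~Indyk, ``Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$,'' in \emph{Proc. STOC}, 2007.
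\bibitem{AHLNSV} D.~Aharonov, A.~W. Harrow, Z.~Landau, D.~Nagaj, M.~Szegedy, and U.~Vazirani, ``Local tests of global entanglement and a counterexample to the generalized area law,'' in \emph{Proc. FOCS}, 2014.
\bibitem{KT} R.~K\"onig and B.~M. Terhal, ``The bounded-storage model in the presence of a quantum adversary,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{KR} R.~K\"onig and R.~Renner, ``Sampling of min-entropy relative to quantum knowledge,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{DFW} F.~Dupuis, O.~Fawzi, and S.~Wehner, ``Entanglement sampling and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{SZ} A.~Srinivasan and D.~Zuckerman, ``Computing with very weak random sources,'' \emph{SIAM J. Comput.}, vol.~28, 1999.
\bibitem{TCR10} M.~Tomamichel, R.~Colbeck, and R.~Renner, ``Duality between smooth min- and max-entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
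\bibitem{DHLST} D.~P. DiVincenzo, M.~Horodecki, D.~W. Leung, J.~A. Smolin, and B.~M. Terhal, ``Locking classical correlations in quantum states,'' \emph{Phys. Rev. Lett.}, vol.~92, 2004.
\bibitem{TCR09} M.~Tomamichel, R.~Colbeck, and R.~Renner, ``A fully quantum asymptotic equipartition property,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{BST} A.~Ben-Aroya, O.~Schwartz, and A.~Ta-Shma, ``Quantum expanders: Motivation and construction,'' \emph{Theory Comput.}, vol.~6, 2010.
\bibitem{DR} N.~Datta and R.~Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\end{thebibliography}

\end{document}
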